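\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Completeness and load-independent accuracy of inhomogeneous perturbation for random walks in the orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive recurrent nearest-neighbor random walk in the $d$-dimensional orthant is studied. Jumps into the interior are assumed to have the interior rates, and the interior jumps are assumed to span $\mathbb{R}^d$ and to allow every coordinate to increase. Inhomogeneous perturbation makes the rates along the boundary state-dependent, so that the stationary distribution becomes a finite sum of geometric terms. It is shown that terms with parameters in $(0,1)$ attain every accuracy $\eps$ in total variation if and only if the interior drift has a negative component.

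Next, uniform conditions on communication, drift, reflection and stability are imposed, which allow the load to approach one. Under these conditions $O(\log^{2d-2}(1/\eps))$ terms with complex parameters suffice, independently of the load. Moreover, for fixed $d$, stationary moments of fixed order can then be computed in time polynomial in the input length and $\log(1/\eps)$. An example in the quarter plane shows that the order $\log^2(1/\eps)$ is optimal there, and that terms with parameters in $(0,1)$ may require a power of $1/\eps$ in heavy traffic.
\end{abstract}

\section{Introduction}

Let $R$ be a continuous-time random walk on $S=\{0,1,2,\dots\}^d$ with stationary distribution $\pi$. For a reward function $F$, the quantity of interest is
\[
\cF=\sum_{n\in S}\pi(n)F(n).
\]
Since $\pi$ is rarely known, $R$ is often replaced by a perturbed walk $\bar R$ whose stationary distribution $\bar\pi$ and performance $\bar\cF$ are explicit. The Markov reward approach of van Dijk~\cite{vD} then bounds $|\bar\cF-\cF|$.

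For $d=2$, Bai and Goseling~\cite{BG17} proposed to let the rates of $\bar R$ vary from state to state along the axes. This permits distributions of the form
\begin{equation}\label{eq:sum}
\bar\pi(n)=\sum_{l=1}^K c_l\,\rho_{l,1}^{n_1}\cdots\rho_{l,d}^{n_d},
\end{equation}
in which the terms only have to satisfy the interior balance equation. Their experiments use two terms, and the result is sometimes better and sometimes worse than that of a product form. They leave the choice of the terms open. Behind this choice lie two basic questions. Can the method reach every accuracy? If so, how many terms does it need, in particular at high load?

With homogeneous boundary rates, sums of geometric terms are exceptional. In the quarter plane their terms must be pairwise coupled~\cite{CBG13,CBG15}, and the compensation approach needs special transition structures~\cite{AWZ,AD}. The boundary value method~\cite{FIM} is two-dimensional. The linear programs of~\cite{GBO} have been extended to any dimension in~\cite{BG18}, where they are reported to be often infeasible beyond some load. Conditions for bounds on the bias terms are given in~\cite{BG19}. Truncation has rigorous error bounds~\cite{Mas}, but needs of order $\delta^{-d}$ states when the queue lengths are of order $1/\delta$. Brownian approximations~\cite{GZ} and asymptotic product forms~\cite{DGX} become exact only in a limit, and the Brownian model generally has to be solved numerically~\cite{DH,DZ,Wang}.

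We consider nearest-neighbor walks in any dimension $d\ge2$. Throughout, jumps into the interior have the interior rates, and the interior jumps satisfy a mild non-degeneracy condition. The contributions are the following.
\begin{itemize}
\item The method is complete. If the interior drift has a negative component, positive recurrence alone implies that sums \eqref{eq:sum} with parameters in $(0,1)$ attain every accuracy. Otherwise no such terms exist (Theorem~\ref{thm:complete}).
\item Under the uniform conditions (H1)--(H4) of Section~\ref{sec:uniform}, which admit heavy traffic, $O(\log^{2d-2}(1/\eps))$ terms with complex parameters give accuracy $\eps$. The bound does not depend on the load (Theorem~\ref{thm:uniform}).
\item Under the same conditions, and for fixed dimension and degree, piecewise polynomial performance measures can be computed in time polynomial in the input length and $\log(1/\eps)$ (Theorem~\ref{thm:error}).
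\item For $d=2$ the order $\log^2(1/\eps)$ cannot be improved. Complex parameters are essential, since the terms used in~\cite{BG17} may require $K\ge c\,\eps^{-1/12}$ in heavy traffic (Theorem~\ref{thm:lower}).
\end{itemize}

Several ideas come from elsewhere. The density of exponential solutions of differential equations with constant coefficients goes back to Malgrange~\cite{Mal}. Sezer~\cite{Sez} superposes geometric terms to approximate exit probabilities of constrained walks. Root-exponential convergence by means of exponentially clustered parameters is due to Newman~\cite{New}, and Gopal and Trefethen~\cite{GT} use it for planar Laplace problems with corners. The domains in Section~\ref{sec:uniform} are of the type used in singularity analysis~\cite{FO}. The main new step is an analytic continuation of the generating function of $\pi$ that is uniform in the load. In addition, the approximation has to be positive on all of $S$ and stationary for a walk with bounded rates.

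Section~\ref{sec:model} defines the model. Section~\ref{sec:perturbed} constructs the perturbed walk, and Section~\ref{sec:complete} proves completeness. The load-independent bound is derived in Section~\ref{sec:uniform} and applied to performance measures in Section~\ref{sec:error}. Section~\ref{sec:lower} contains the lower bounds.

\section{Model and problem formulation}\label{sec:model}

Let $d\ge2$, $D=\{1,\dots,d\}$ and $\one=(1,\dots,1)$. For vectors, write $|x|=\sum_j|x_j|$ and $\rho^n=\prod_j\rho_j^{n_j}$, with $0^0=1$. Since $\pi$ is a distribution, the number $3.14\ldots$ is denoted by $\varpi$.

The components of $S$ are $S_A=\{n: n_j=0\Leftrightarrow j\in A\}$ for $A\subseteq D$. The interior is $S_\emptyset$ and the boundary is $\partial S=S\setminus S_\emptyset$. The walk $R$ jumps from $n$ to $n+u\in S$ at rate $q_u(n)$, where $u\in\{-1,0,1\}^d\setminus\{0\}$. The rates are constant on each component, and the total rate out of each state is at most $1$. Denote the interior rates by $q_u$, and put $q_0=-\sum_{u\ne0}q_u$. The generator $\cL$ acts on functions as $\cL f$ and on measures as $f\cL$. Let $\mu_A=\sum_u u\,q_u(n)$ be the drift on $S_A$, and let
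\[
\mu=\mu_\emptyset,\qquad \delta=\max_j|\mu_j|\le1.
\]
We assume that $R$ is irreducible and positive recurrent, and that the following hold.
\begin{itemize}
\item[(S1)] $q_u(n)=q_u$ whenever $n+u\in S_\emptyset$.
\item[(S2)] The jumps $u$ with $q_u>0$ span $\mathbb{R}^d$, and for every $j$ one of them has $u_j=1$.
\end{itemize}
Condition (S1) is also imposed in~\cite{CBG13,CBG15}. Without it, the error bound of~\cite{BG17} contains rate differences that no choice of terms removes.

Call $f:S\to\mathbb{C}$ \emph{balanced} if $\sum_u q_uf(n-u)=0$ for all $n\in S_\emptyset$. Here and in the next display the sums include $u=0$. By (S1), $\pi$ is balanced, and so are its shifts $\pi(\cdot+h\one)$ for integers $h\ge0$. Define
\[
P(\rho)=\sum_u q_u\rho^{\one-u},\qquad \Lambda(\xi)=\sum_u q_ue^{\xi\cdot u}.
\]
Then $P(\rho)=\rho^{\one}\Lambda(\xi)$ for $\rho_j=e^{-\xi_j}$. The geometric term $\rho^n$ is balanced if and only if $P(\rho)=0$. Let
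\[
Q=\{\rho\in\mathbb{C}^d: P(\rho)=0,\ |\rho_j|<1\text{ for all }j\},\qquad Q_+=Q\cap(0,1)^d.
\]

An \emph{inhomogeneous perturbation} of $R$ is an irreducible nearest-neighbor walk $\bar R$ with bounded rates $\bar q_u(n)$ that differ from $q_u(n)$ only if both $n$ and $n+u$ lie in $\partial S$. It is a \emph{$K$-term perturbation} if its stationary distribution is a linear combination of at most $K$ terms from $Q$. It is called \emph{real} if these terms are from $Q_+$. For an integer $k\ge0$, put
\[
\|f\|_k=\sum_n|f(n)|(1+|n|)^k,\qquad
\cE_k(\bar R)=\sum_n\bar\pi(n)(1+|n|)^k\sum_{u\neq0}|\bar q_u(n)-q_u(n)|.
\]
If the bias terms are bounded by $B(1+|n|)^k$, as assumed in~\cite{BG17}, the Markov reward error bound is $B\,\cE_k(\bar R)$. Two problems are addressed.
\begin{enumerate}
\item Decide when $\|\bar\pi-\pi\|_k$ and $\cE_k(\bar R)$ can be made arbitrarily small.
\item Bound the required number of terms, uniformly as $\delta\to0$.
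\end{enumerate}

\section{Inhomogeneous perturbed random walk}\label{sec:perturbed}

In this section $a\in(0,\infty)^d$ is a vector with $\Lambda(a)<0$. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=\mu$, arbitrarily small such vectors exist when $\mu$ has a negative component.

\subsection{Construction of the transition rates}

By (S2), $\Lambda(a+te_i)\to\infty$ as $t\to\infty$. Hence there is $t_i>0$ with $\Lambda(a+t_ie_i)=0$. Define
\[
m(n)=\sum_{i=1}^d e^{-(a+t_ie_i)\cdot n},\qquad [f]=\sup_n|f(n)|e^{a\cdot n}.
\]
The function $m$ is a sum of $d$ terms from $Q_+$. It satisfies $m(n)\le de^{-a\cdot n}$ on $S$ and $m(n)\ge e^{-a\cdot n}$ on $\partial S$.

\begin{lemma}\label{lem:max}
Every real balanced $f$ with $[f]<\infty$ satisfies $|f|\le[f]\,m$.
\end{lemma}
\begin{proof}
The function $w(n)=(\pm f(n)-[f]m(n))e^{a\cdot n}$ is bounded, and it is non-positive on $\partial S$. In the interior, $|q_0|w(n)=\sum_{u\ne0}q_ue^{a\cdot u}w(n-u)$. Since $\sum_{u\ne0}q_ue^{a\cdot u}<|q_0|$, the supremum of $w$ cannot be positive.
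\end{proof}

The next theorem turns an approximation by geometric terms into a random walk. For $d=2$, the flows in its proof are tail sums along the axes, as in~\cite[Theorem~3.1]{BG17}.

\begin{theorem}\label{thm:construct}
Let $g\ge0$ be balanced with $[g]<\infty$. Let $f$ be a real-valued combination of $K$ terms from $Q$ with $[f-g]\le\eta$, where $\eta>0$. Put $\bar\pi=(f+2\eta m)/Z$, with $Z$ the normalizing constant. Then
\begin{equation}\label{eq:sandwich}
\eta m\le Z\bar\pi-g\le3\eta m,
\end{equation}
and $\bar\pi$ is the stationary distribution of a $(K+d)$-term perturbation $\bar R$ that satisfies
\begin{equation}\label{eq:cost}
\cE_k(\bar R)\le2(d+1)^{k+1}\|\bar\pi-\pi\|_{k+1},\qquad k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:max} gives \eqref{eq:sandwich} and $g\le[g]m$. Hence $\bar\pi/m$ is bounded above and away from zero. The residual $r=\bar\pi\cL$ has total sum zero, and $r/m$ is bounded. By (S1), $r$ vanishes in the interior.

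For $n\in\partial S\setminus\{0\}$, obtain $n^-$ by lowering the first non-zero coordinate of $n$ by one. The edges $\{n,n^-\}$ form a spanning tree of $\partial S$ with root $0$. Let $\varphi(n)$ be the sum of $r$ over the subtree with root $n$, so that $\varphi(0)=0$. If $\varphi(n)>0$, add $\varphi(n)/\bar\pi(n)$ to the rate from $n$ to $n^-$. If $\varphi(n)<0$, add $|\varphi(n)|/\bar\pi(n^-)$ to the rate from $n^-$ to $n$. The added net flow out of a boundary state $n$ is
\[
\varphi(n)-\sum_{y:\,y^-=n}\varphi(y)=r(n).
\]
Thus $\bar\pi$ satisfies all balance equations of the new walk. This walk is irreducible, because no rate was lowered.

The subtree of $n$ lies in $n+S$, and $\sum_{y\in n+S}m(y)$ is at most a constant times $m(n)$. As $m(n)\le m(n^-)$, the new rates are bounded. Finally, a state $y$ lies in the subtrees of $|y|$ non-zero states, all of norm at most $|y|$. So $\cE_k(\bar R)\le\|r\|_{k+1}$, and \eqref{eq:cost} follows from $r=(\bar\pi-\pi)\cL$.
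\end{proof}

\subsection{Superposition of geometric terms}

Fix $i\in D$ and write $\rho'=(\rho_j)_{j\ne i}$. Let $U_i$ be the open set of $\rho'\in(\mathbb{C}\setminus\{0\})^{d-1}$ for which $P(\rho)/\rho^{\one}$ has negative real part on the circle $|\rho_i|=e^{-a_i}$. Since $\operatorname{Re}\Lambda(a+\ii\theta)\le\Lambda(a)<0$, it contains the torus $T_i=\{|\rho_j|=e^{-a_j},\ j\ne i\}$. For $\rho'\in U_i$, the argument principle shows that $P$ has exactly one root $\rho_i=\chi_i(\rho')$ inside that circle. The root is simple, so $\chi_i$ is holomorphic.

As in the Bergman--Weil formula, we use the decomposition
\[
P(\rho)-P(\omega)=\sum_i(\rho_i-\omega_i)P_i(\rho,\omega),\qquad
P_i(\rho,\omega)=\int_0^1\partial_iP(\omega+t(\rho-\omega))\,dt.
\]

\begin{lemma}\label{lem:rep}
Let $g(n)=\int\omega^n\,\nu(d\omega)$ be balanced, where $\nu$ is a complex measure with compact support in $\{|\omega_j|<e^{-a_j},\ j\in D\}$. Then, for all $n\in S$,
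\begin{equation}\label{eq:rep}
g(n)=\sum_{i=1}^d\frac1{(2\varpi\ii)^{d-1}}\int_{T_i}\frac{N_i(\rho)}{\partial_iP(\rho)}\,\rho^n\,d\rho',
\qquad
N_i(\rho)=\int\frac{P_i(\rho,\omega)\,\nu(d\omega)}{\prod_{j\ne i}(\rho_j-\omega_j)},
\end{equation}
where $\rho_i=\chi_i(\rho')$ in the $i$th integral.
\end{lemma}
\begin{proof}
Since $g$ is balanced, $\int P(\omega)\omega^n\nu(d\omega)=0$ for all $n\in S$. On the torus $\{|\rho_j|=e^{-a_j},\ j\in D\}$, expansion in geometric series therefore gives
\[
P(\rho)\sum_ng(n)\rho^{-n-\one}=\int\frac{P(\rho)-P(\omega)}{\prod_j(\rho_j-\omega_j)}\,\nu(d\omega)=\sum_iN_i(\rho).
\]
Multiply by $\rho^n/P(\rho)$ and integrate over this torus. As $N_i$ is a polynomial in $\rho_i$, the integral of the $i$th summand over $\rho_i$ is given by the residue at $\chi_i(\rho')$.
\end{proof}

\section{Completeness of the real geometric terms}\label{sec:complete}

Each of the $d$ families of terms in \eqref{eq:rep} is connected and passes through $Q_+$. This allows complex terms to be replaced by real ones.

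\begin{lemma}\label{lem:real}
Let $a\in(0,\infty)^d$ satisfy $\Lambda(4a)<0$. Let $g$ be real and balanced, with $g(n)=O(e^{-4a\cdot n})$. There are $C,c>0$ such that for every integer $p\ge1$ some real combination $f$ of at most $dp^{d-1}$ terms from $Q_+$ satisfies $[f-g]\le Ce^{-cp}$.
\end{lemma}
\begin{proof}
By convexity, $\Lambda(a)$ and $\Lambda(2a)$ are negative. Cauchy's formula represents $g$ by a measure $\nu$ on the torus $|\omega_j|=e^{-3a_j}$. So \eqref{eq:rep} holds with $T_i$, $U_i$ and $\chi_i$ defined from $2a$. The norm $[\,\cdot\,]$ remains defined from $a$.

Fix $i$. On a thin product of annuli $U$ with $T_i\subset U\subset U_i$, the map $\phi:\rho'\mapsto(\rho^n)_{n\in S}$, with $\rho_i=\chi_i(\rho')$, is bounded and holomorphic for the norm $[\,\cdot\,]$. If $\rho'\in U$ is positive, then $\rho\in Q_+$. Indeed, $P(\rho)/\rho^{\one}$ is negative at $\rho_i=e^{-2a_i}$ and tends to $+\infty$ as $\rho_i\downarrow0$.

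Take a closed polydisc in $U$ with center $(e^{-2a_j})_{j\ne i}$ and radius $5r$. In each coordinate, choose $p$ distinct real points within $r$ of the center. Let $X$ be the span of the values of $\phi$ on the resulting grid, and let $v(\rho')$ be the distance from $\phi(\rho')$ to $X$. The tensor Lagrange interpolant of $\phi$ takes its values in $X$. Hence Hermite's remainder formula gives $v\le C(2r/4r)^p$ on the concentric polydisc of radius $r$.

The function $v$ is the norm of a holomorphic map into a quotient space, and it is bounded on $U$ uniformly in $p$. The three circles theorem, applied along finitely many chains of polydiscs, gives $v\le Ce^{-cp}$ on $T_i$. Integrate this bound in \eqref{eq:rep}, sum over $i$ and take real parts.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $R$ be irreducible and positive recurrent, and let (S1) and (S2) hold.
\begin{itemize}
\item[(a)] If $\mu$ has no negative component, then $Q_+$ is empty.
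\item[(b)] Suppose that $\mu$ has a negative component and that $\|\pi\|_k<\infty$, which always holds for $k=0$. For every $\eps\in(0,1/2]$ there are $K<\infty$ and a real $K$-term perturbation with $\|\bar\pi-\pi\|_k\le\eps$ and, if $k\ge1$, with $\cE_{k-1}(\bar R)\le\eps$.
\item[(c)] If moreover $\sum_n\pi(n)e^{t|n|}<\infty$ for some $t>0$, then one can take $K\le C\log^{d-1}(1/\eps)$, where $C$ depends on $R$ and $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The jumps span $\mathbb{R}^d$, so $\Lambda(\xi)>\mu\cdot\xi\ge0$ for all $\xi\in(0,\infty)^d$.

(b) Choose $a\in(0,\infty)^d$ with $\Lambda(4a)<0$. Give a path the weight $\prod q_u/|q_0|$, where the product runs over its jumps. For $y\in\partial S$, let $\mathcal{K}(y,n)$ be the total weight of the paths from $y$ to $n$ whose states after the first are all interior. The empty path is included. Then $\mathcal{K}(y,\cdot)$ is balanced, and
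\[
\sum_n\mathcal{K}(y,n)e^{4a\cdot n}\le e^{4a\cdot y}\sum_{t\ge0}\bigl(1+\Lambda(4a)/|q_0|\bigr)^t<\infty.
\]
Iterating the interior balance equation gives $\pi=\sum_{y\in\partial S}\pi(y)\mathcal{K}(y,\cdot)$. Indeed, the remainder after $t$ iterations has mass equal to the probability that the walk, started from $\pi$, stays in the interior during its first $t$ jumps. This tends to zero by recurrence.

The partial sums $g_J$ over $|y|\le J$ increase to $\pi$, so $\|g_J-\pi\|_k\to0$. Lemma~\ref{lem:real} applies to each $g_J$. By Theorem~\ref{thm:construct}, for every $\eta>0$ there is a real perturbation with $0\le Z\bar\pi-g_J\le3\eta m$. Take $J$ large and $\eta$ small. Then $Z$ is close to $1$, and \eqref{eq:cost} completes the proof.

(c) Take $a$ so small that $\pi(n)=O(e^{-4a\cdot n})$. Argue as in (b), with $\pi$ in place of $g_J$ and with $p$ of order $\log(1/\eps)$.
\end{proof}

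\section{Approximation uniformly in the load}\label{sec:uniform}

The constant in Theorem~\ref{thm:complete}(c) deteriorates in heavy traffic. In this section it is shown that complex terms remove the dependence on the load.

\subsection{Uniform conditions}

For $\kappa\in(0,1)$, let $\cW_\kappa$ be the class of walks of Section~\ref{sec:model} that satisfy the following conditions.
\begin{itemize}
\item[(H1)] For all $n$ and $j$, each of the states $n$ and $n+e_j$ can be reached from the other by at most $1/\kappa$ jumps, all of rate at least $\kappa$.
\item[(H2)] $\delta>0$ and $\min_j\mu_j\le-\kappa\delta$.
\item[(H3)] If $\delta<\kappa$, then for each non-empty $A\subseteq D$ there is a vector $v_A$, with entries in $[\kappa,1]$ on $A$ and zero elsewhere, such that $v_A\cdot\mu_B\ge\kappa$ for all non-empty $B\subseteq A$.
\item[(H4)] There is a function $V$ with $e^{\kappa\delta|n|}\le V(n)\le\kappa^{-1}e^{\delta|n|/\kappa}$ and $\cL V\le\delta^2(\kappa^{-1}-\kappa V)$.
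\end{itemize}
The parameter $\delta$ plays the role of one minus the load, and it is not bounded from below. From (H4),
\begin{equation}\label{eq:tail}
\sum_n\pi(n)e^{\kappa\delta|n|}\le\kappa^{-2}.
\end{equation}

These conditions hold in the usual heavy-traffic regime. Recall that a matrix $\mathsf{R}$ is \emph{completely-$\mathcal{S}$} if each principal submatrix maps some positive vector to a positive vector. A \emph{fluid path} for $(b,\mathsf{R})$ is a path $x(t)=x(0)+bt+\mathsf{R}y(t)\ge0$ in which $y_j$ is continuous and non-decreasing, and increases only when $x_j=0$.

\begin{proposition}\label{prop:ht}
Consider a sequence of walks that satisfy (S1), and (H1) with a common constant. Suppose that $\delta\to0$, $\mu/\delta\to b$ and $\mu_A\to r_A\ne0$ for $A\ne\emptyset$, where $r_A$ is a non-negative combination of the $r_{\{j\}}$ with $j\in A$. Suppose that the matrix $\mathsf{R}$ with columns $r_{\{j\}}$ is completely-$\mathcal{S}$, and that all fluid paths tend to $0$. Then all but finitely many of the walks belong to one class $\cW_\kappa$.
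\end{proposition}
\begin{proof}
The vector $b\neq0$ has a negative component, since otherwise $bt$ would be a fluid path. This gives (H2). The transpose of $\mathsf{R}$ is completely-$\mathcal{S}$~\cite{RW}, which gives (H3).

Under the stated assumptions, Dupuis and Williams~\cite{DW} construct a function $W$ that is homogeneous of degree one and has the following properties away from the origin. It is positive and $C^2$, and for some $c>0$ it satisfies $\nabla W\cdot b\le-c$ in the orthant and $\nabla W\cdot r_{\{j\}}\le-c$ on the face $x_j=0$. The function $\Upsilon=(1+W^2)^{1/2}$ has a bounded gradient and second derivatives of order $1/(1+|x|)$. For $V(n)=\exp(\lambda\Upsilon(\delta n))$, $\lambda\le1$ and small $\delta$, Taylor's formula gives
\[
\frac{\cL V(n)}{V(n)}\le\lambda\delta^2\Bigl(-c'\,\frac{W(\delta n)}{\Upsilon(\delta n)}+\frac{C}{1+\delta|n|}+C\lambda\Bigr).
\]
A small fixed $\lambda>0$ yields (H4), and with it positive recurrence.
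\end{proof}

One example is the walk with joint departures of~\cite{BG17}, as its load tends to one with a fixed ratio of the service rates. Another is the fork--join queue with $d$ servers whose spare capacities tend to zero in fixed proportions. In both cases $\mathsf{R}$ is symmetric and positive definite with $\mathsf{R}^{-1}b<0$, so $x\cdot\mathsf{R}^{-1}x$ decreases to zero along fluid paths.

In the rest of this section and in Section~\ref{sec:error}, $R\in\cW_\kappa$. The letters $c$ and $C$ denote positive constants that may change from line to line. All constants depend only on $d$ and $\kappa$, and on $k$ where it occurs.

\begin{lemma}\label{lem:test}
For each non-empty $I\subseteq D$ there is a convex function $\Phi_I\ge0$ of $(x_j)_{j\in I}\in[0,\infty)^I$, bounded by $C$ together with its first and second derivatives, such that
\begin{equation}\label{eq:test}
\nabla\Phi_I(x)\cdot\mu_B\le-1+\delta/\kappa\qquad\text{if }\emptyset\ne B\subseteq I\text{ and }x_j=0\text{ for all }j\in B.
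\end{equation}
If $\delta<\kappa$, the term $\delta/\kappa$ can be omitted. Moreover,
\begin{equation}\label{eq:strip}
\pi\{n:n_i\le L\}\le CL\delta,\qquad i\in D,\ L=1,2,\dots.
\end{equation}
\end{lemma}
\begin{proof}
If $\delta\ge\kappa$, take $\Phi_I=0$. Otherwise, put $\Gamma=2^{d+1}d/\kappa$ and
\[
w_A(x)=\exp(-\kappa^{|A|}v_A\cdot x),\qquad \Phi_I=\sum_{\emptyset\ne A\subseteq I}(\Gamma/\kappa)^{|A|}w_A.
\]
Let $x$ vanish on $B$, and let $A\not\supseteq B$. Then $|A\cup B|>|A|$ and $v_{A\cup B}\cdot x\le\kappa^{-1}v_A\cdot x$, so $w_A(x)\le w_{A\cup B}(x)$. Since $|v_A\cdot\mu_B|\le d$ and $w_B(x)=1$,
\[
-\nabla\Phi_I\cdot\mu_B=\sum_A\Gamma^{|A|}w_A\,v_A\cdot\mu_B
\ge\Bigl(\kappa-\frac{2^dd}{\Gamma}\Bigr)\sum_{A\supseteq B}\Gamma^{|A|}w_A\ge1.
\]

Apply stationarity to $n\mapsto\Phi_D(\delta n)$. This gives $0\le-\delta\pi(\partial S)+C\delta^2$, so $\pi(\partial S)\le C\delta$. Next, let $\psi(n_i)$ vanish at $0$ and $1$, with second differences $1$ at $1,\dots,L$ and $0$ elsewhere. Its slopes lie in $[0,L]$. Hence $\cL\psi\ge\kappa1\{n_i\le L\}-\delta L$ in the interior and $\cL\psi\ge-L$ on the boundary. Stationarity gives \eqref{eq:strip}.
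\end{proof}

\subsection{Analytic continuation of the generating function}

The following case of the two-constants theorem is used twice.
\begin{itemize}
\item[(TC)] Let $v$ be subharmonic on a disc of radius $r$, with $v\le B_1$ on the disc and $v\le B_0\le B_1$ on a diameter. Then $v\le B_0+2(B_1-B_0)y/r$ at distance $y$ from the center on the perpendicular diameter.
\end{itemize}

Fix $i\in D$. Call $n_i$ the \emph{level} and the vector of the other coordinates the \emph{phase}. The \emph{free walk} has levels in $\mathbb{Z}$. At every level it uses the rates that $R$ has at positive levels. Let $\tilde\cL$ be its generator, with blocks $\mathcal{A}_{-1},\mathcal{A}_0,\mathcal{A}_1$ according to the change of level. Put $\mathcal{A}(\zeta)=\sum_le^{l\zeta}\mathcal{A}_l$. This operator acts on summable row vectors indexed by the phases.

For real $s$, let $\Psi_s(n)=\exp(sn_i+\Phi_{D\setminus\{i\}}(|s|n))$. At a state whose phase vanishes exactly on $B$, Taylor's formula gives
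\[
\tilde\cL\Psi_s/\Psi_s\le s\,e_i\cdot\mu_B+|s|\nabla\Phi_{D\setminus\{i\}}\cdot\mu_B+Cs^2,\qquad |s|\le2.
\]
Use \eqref{eq:test} if $B\ne\emptyset$, and $|\mu|\le d\delta$ otherwise. We obtain
\begin{equation}\label{eq:super}
\tilde\cL\Psi_s\le C(s^2+\delta|s|)\Psi_s,\qquad |s|\le2.
\end{equation}

\begin{lemma}\label{lem:res}
There is a constant $\gamma_0>0$ such that $\mathcal{A}(s+\ii\theta)$ is invertible for $\delta\le|\theta|\le\varpi$ and $|s|\le\gamma_0|\theta|$. The inverse has norm at most $C\theta^{-2}$.
\end{lemma}
\begin{proof}
Let $(Y_t,J_t)$ be the level and phase of the free walk. The $(y,y')$ entry of $e^{t\mathcal{A}(\zeta)}$ is $\mathbb{E}_{(0,y)}[e^{\zeta Y_t};J_t=y']$. The operator norm is the supremum of the absolute row sums. By \eqref{eq:super},
\begin{equation}\label{eq:gauss}
\|e^{t\mathcal{A}(\zeta)}\|\le Ce^{Ct(s^2+\delta|s|)},\qquad s=\operatorname{Re}\zeta\in[-2,2].
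\end{equation}
By (H1), at time $1$ the walk is in each of $(0,y)$ and $(1,y)$ with probability at least $c$. Both contribute to the same entry. Hence
\[
\|e^{\mathcal{A}(\ii\vartheta)}\|\le1-c\,(2-|1+e^{\ii\vartheta}|)\le e^{-c\vartheta^2},\qquad|\vartheta|\le3\varpi/2.
\]
Let $t_0=\lceil\theta^{-2}\rceil$. The function $\log\|e^{t_0\mathcal{A}(\zeta)}\|$ is subharmonic on the disc with center $\ii\theta$ and radius $|\theta|/2$. It is at most $C$ on the disc and at most $-c$ on the vertical diameter. By (TC), it is at most $-c/2$ at $\zeta=s+\ii\theta$ if $\gamma_0$ is small. Together with \eqref{eq:gauss} for $t\le t_0$, this shows that $-\int_0^\infty e^{t\mathcal{A}(\zeta)}dt$ converges and has norm at most $Ct_0$. This integral is the inverse.
\end{proof}

Write $\langle\theta\rangle=\delta+\operatorname{dist}(\theta,2\varpi\mathbb{Z})$, and define
\[
\Delta_\gamma=\{0\}\cup\{e^{s+\ii\theta}:s<\gamma\langle\theta\rangle\}.
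\]
This domain contains the closed unit disc $\overline{\mathbb{D}}$. Away from the point $1$, it does not shrink to the disc as $\delta\to0$.

We need the cross theorem of Siciak and Zahariuta~\cite{JP} in the following form. Let $\Delta\supset\overline{\mathbb{D}}$ be a plane domain. Let $\mathsf{h}$ be the upper regularization of the supremum of all subharmonic $v\le1$ on $\Delta$ with $v\le0$ on $\overline{\mathbb{D}}$. Consider a function on $\bigcup_i\overline{\mathbb{D}}^{\,i-1}\times\Delta\times\overline{\mathbb{D}}^{\,d-i}$ that is holomorphic in each $z_i\in\Delta$ when the other variables lie in $\overline{\mathbb{D}}$. Then it extends holomorphically to $\{z\in\Delta^d:\sum_j\mathsf{h}(z_j)<1\}$, with the same supremum norm.

\begin{theorem}\label{thm:cont}
There is a constant $\gamma\in(0,\kappa/2]$ such that, for every $R\in\cW_\kappa$ and every integer $1\le L\le1/\delta$, the function $\sum_n\pi(n+(L-1)\one)z^n$ extends holomorphically to $\Delta_\gamma^d$. Its modulus there is at most $C(L\delta)^{-2}$.
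\end{theorem}
\begin{proof}
Fix $i$, and let $\pi_l$ be the restriction of $\pi$ to level $l$. Let $\gamma_1=\min(\gamma_0,\kappa)/2$. We first show that
\begin{equation}\label{eq:one}
G(z)=\sum_{l\ge0}\pi_{L+l}z^l\quad\text{extends to }\Delta_{\gamma_1},\quad\text{with }\|G(z)\|\le C(L\delta)^{-2}.
\end{equation}
Call the stationary walk \emph{marked} if its latest visit to the levels $\{0,L\}$, the present included, was to level $L$. Let $\pi^*\le\pi$ be the marked part of $\pi$. Then $\pi^*_0=0$, and $\pi^*_l=\pi_l$ for $l\ge L$. The state and the mark form a Markov chain. Its balance equations give
\[
\pi^*\tilde\cL=\sigma_0-\sigma_L,
\]
where $\sigma_0$ is the flow from marked states into level $0$ and $\sigma_L$ is the flow from unmarked states into level $L$. Both have the same mass $\lambda\le1$.

Let $C_0$ be the bound on $\Phi_{D\setminus\{i\}}$. If $L\ge C_0+1$, take $s=-(C_0+1)/L$. Then $\Psi_s\ge1$ at level $0$, $\Psi_s\le e^{-1}$ at level $L$, and $\Psi_s\le C$ on $S$. By \eqref{eq:super},
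\[
(1-e^{-1})\lambda\le\pi^*\tilde\cL\Psi_s\le CL^{-2}.
\]
Thus $\lambda\le CL^{-2}$. For $L<C_0+1$ this bound is trivial.

Let $z=e^\zeta\in\Delta_{\gamma_1}$, with $\zeta=s+\ii\theta$ and $|\theta|\le\varpi$. Where $s<\kappa\delta$, the series $G$ converges and is bounded, by \eqref{eq:tail}. Where $s>0$ and $|\theta|>\delta$, Lemma~\ref{lem:res} shows that
\[
(z^{-L}\sigma_0-\sigma_L)\mathcal{A}(\zeta)^{-1}-\sum_{l<L}\pi^*_lz^{l-L}
\]
is holomorphic, with norm at most $C(L\delta)^{-2}+1$. It equals $G(z)$ on the overlap, because $\sum_l\pi^*_lz^l\mathcal{A}(\zeta)=\sigma_0-z^L\sigma_L$. The two regions cover $\Delta_{\gamma_1}$, which proves \eqref{eq:one}.

Now sum $\pi_{L-1}+z_iG(z_i)$ against $\prod_{j\ne i}z_j^{n_j-L+1}1\{n_j\ge L-1\}$, where $|z_j|\le1$. This shows that the generating function satisfies the hypothesis of the cross theorem with $\Delta=\Delta_{\gamma_1}$ and the bound $C(L\delta)^{-2}$.

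Put $\gamma=\gamma_1/(5d)$. The exponential function maps the disc with center $\ii\theta$ and radius $\gamma_1\langle\theta\rangle/2$ into $\Delta_{\gamma_1}$. It maps the vertical diameter into $\overline{\mathbb{D}}$. By (TC), $\mathsf{h}\le4\gamma/\gamma_1<1/d$ on $\Delta_\gamma$. So the extension is defined on $\Delta_\gamma^d$.
\end{proof}

\subsection{Number of geometric terms}

We will approximate a shift of $\pi$, since the shift damps the rapidly oscillating terms. The next lemma shows that little is lost. Put $\beta=\gamma/2$.

\begin{lemma}\label{lem:shift}
For integers $0\le h\le1/\delta$, we have $\|\pi(\cdot+h\one)-\pi\|_0\le C(h\delta)^{1/4}$.
\end{lemma}
\begin{proof}
Let $h\ge1$. Shifts are contractions, so it suffices to shift one coordinate. Apply Cauchy's formula to \eqref{eq:one} on the boundary of $\Delta_\beta$. With $\omega=e^{-\beta\langle\vartheta\rangle-\ii\vartheta}$, this gives
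\[
\pi_{2L+l}=\int_{-\varpi}^{\varpi}\omega^l\phi(\vartheta)\,d\vartheta,\qquad\|\phi(\vartheta)\|\le C(L\delta)^{-2}e^{-\beta L|\vartheta|}.
\]
On this contour, $\sum_{l\ge0}|\omega^{l+h}-\omega^l|\le h|1-\omega|/(1-|\omega|)\le Ch$. Using \eqref{eq:strip} for the levels below $2L$, we get
\[
\sum_{l\ge0}\|\pi_{l+h}-\pi_l\|\le C(L+h)\delta+Ch\delta(L\delta)^{-3}.
\]
Take $L=\lfloor(h\delta)^{1/4}/\delta\rfloor$, which lies in $[1,1/\delta]$.
\end{proof}

We now fix the vector $a$ of Section~\ref{sec:perturbed}. Let $\hat a$ have entry $1$ at a coordinate where $\mu$ is smallest, and entry $\kappa/(2d)$ elsewhere. By (H2), $\mu\cdot\hat a\le-\kappa\delta/2$. For a small constant $t>0$, the vector $a=t\delta\hat a$ therefore satisfies
\begin{equation}\label{eq:a}
c\delta\le a_j\le\beta\delta/4,\qquad\Lambda(a)\le-c\delta^2.
\end{equation}

\begin{proposition}\label{prop:quad}
Let $1\le L\le1/\delta$ and $p\ge1$ be integers. Put $M=1/(L\delta)$ and $g=\pi(\cdot+3(L-1)\one)$. There is a real-valued combination $f$ of at most $C\bigl(p\log(2+\min(pM,1/\delta))\bigr)^{d-1}$ terms from $Q$ such that
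\[
[f-g]\le C\delta^dM^{2d+2}e^{-cp}.
\]
The terms satisfy $|\rho_j|\le e^{-a_j}$ and depend only on the interior rates and on $\kappa,L,p$. The absolute sum of the coefficients is at most $Cp^{d-1}\delta^dM^{2d+2}$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:cont} and Cauchy's formula, $\pi(n+2(L-1)\one)=\int\omega^n\nu(d\omega)$, where
\[
\omega_j=e^{-\beta\langle\vartheta_j\rangle-\ii\vartheta_j},\qquad|\nu|(d\omega)\le CM^2e^{-\beta L|\vartheta|}\,d\vartheta,\qquad\vartheta\in[-\varpi,\varpi]^d.
\]
Lemma~\ref{lem:rep} applies to this function. Replacing $n$ by $n+(L-1)\one$ in \eqref{eq:rep} gives a formula for $g(n)$. We treat its $i$th integral. For a small constant $0<\alpha\le\beta/12$, let $\Omega$ be the set of $\rho'$ with
\[
\rho_j=e^{-a_j-s_j-\ii\theta_j},\qquad0\le s_j\le3\alpha\langle\theta_j\rangle,\qquad|\theta_j|\le\varpi,\qquad j\ne i.
\]

\emph{The denominator.} By (H1), each $e_j$ is a sum of at most $1/\kappa$ interior jumps of rate at least $\kappa$. Hence $\sum_uq_u(1-\cos\theta\cdot u)\ge c|\theta|^2$ on $[-\varpi,\varpi]^d$. For $\rho'\in\Omega$ and $s_i=0$, \eqref{eq:a} now gives
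\[
\operatorname{Re}\Lambda(a+s+\ii\theta)\le\Lambda(a)+C(\delta|s|+|s|^2)-c|\theta|^2\le-c(\delta^2+|\theta|^2),
\]
provided that $\alpha$ is small. So $\Omega\subset U_i$. At $\rho_i=\chi_i(\rho')$, the residue theorem gives
\[
\frac1{|\partial_iP(\rho)|}\le C\int_{-\varpi}^{\varpi}\frac{d\theta_i}{\delta^2+\theta_i^2}\le\frac C\delta.
\]

\emph{The numerator.} Put $\tau=\delta+|\theta'|$, where $\theta'=(\theta_j)_{j\neq i}$. Note that $P(\one)=0$ and $\nabla P(\one)=-\mu$. View $P$ as a quadratic in $\rho_i-1$. Its constant term is $O(\tau^2)$, its linear coefficient is $O(\tau)$, and its leading coefficient has modulus at least $\kappa-C\tau$. It follows that $|1-\chi_i(\rho')|\le C\tau$ for small $\tau$. For other $\tau$ this is trivial. Thus $|P_i(\rho,\omega)|\le C(\tau+|\vartheta|)$.

The function $-\log|z|-\beta\langle\arg z\rangle/2$ is uniformly Lipschitz on a fixed annulus containing all $\rho_j$ and $\omega_j$ with $j\ne i$. It is non-positive at $\rho_j$ and at least $\beta\delta/2$ at $\omega_j$. Hence $|\rho_j-\omega_j|\ge c\delta$. So the integrand is holomorphic near $\Omega$, and
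\[
\Bigl|\frac{N_i(\rho)}{\partial_iP(\rho)}\Bigr|\le CM^2\delta^{-d}\int(\tau+|\vartheta|)e^{-\beta L|\vartheta|}d\vartheta\le CM^{d+2}\,\frac{1+L|\theta'|}{L}.
\]
On the part of $\Omega$ where $s_j\ge\alpha\langle\theta_j\rangle$ for all $j\ne i$, we have $|\rho^{(L-1)\one}|\le Ce^{-\alpha L|\theta'|}$. There the integrand for $g(n)$ has modulus at most
\begin{equation}\label{eq:integrand}
CM^{d+2}L^{-1}e^{-\alpha L|\theta'|/2}e^{-a\cdot n}.
\end{equation}

\emph{Quadrature.} Move the contours, one at a time, to $s_j=2\alpha\langle\theta_j\rangle$. Use $s_j+\ii\theta_j$ as the integration variables. Discard the part where some $|\theta_j|$ exceeds $\Theta=\min(\varpi,p/L)$. By \eqref{eq:integrand}, this changes the integral by at most $CM^{d+2}L^{-d}e^{-cp}e^{-a\cdot n}$.

Each remaining contour consists of two line segments. Cut them into at most $C\log(2+\Theta/\delta)$ pieces, each of length at most $c\langle\theta_j\rangle$ at all of its points. For each piece, consider the disc around its midpoint with radius equal to its length. For small $c$, this disc lies in the band $\alpha\langle\theta_j\rangle\le s_j\le3\alpha\langle\theta_j\rangle$.

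Use the $p$-point Gauss rule on each piece. It has positive weights and is exact up to degree $2p-1$. Comparison with the Taylor polynomial shows that the error on a product of pieces is at most $C4^{-p}$ times its volume times the supremum of \eqref{eq:integrand}. The total volume is at most $C(p/L)^{d-1}$, and $L^{-d}=\delta^dM^d$. This gives the bounds on the error and on the coefficients. Every node contributes one term from $Q$. Taking the real part at most doubles the number of terms.
\end{proof}

\begin{theorem}\label{thm:uniform}
For all $d\ge2$, $\kappa\in(0,1)$ and $k\ge0$ there is a constant $C$ with the following property. For every $R\in\cW_\kappa$ and $\eps\in(0,1/2]$ there is a $K$-term perturbation such that
\[
\sum_n|\bar\pi(n)-\pi(n)|(1+\delta|n|)^k\le\eps,\qquad
K\le C\Bigl(\log\frac1\eps\cdot\log\frac2{\max(\delta,\eps)}\Bigr)^{d-1}.
\]
It also satisfies \eqref{eq:cost}. In particular, $K=O(\log^{2d-2}(1/\eps))$ uniformly on $\cW_\kappa$.
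\end{theorem}
\begin{proof}
First let $k=0$. Take $L=1+\lfloor c_1\eps^4/\delta\rfloor$ with a small constant $c_1$. Then $L\le1/\delta$ and $M\le C\eps^{-4}$. By Lemma~\ref{lem:shift}, the function $g$ of Proposition~\ref{prop:quad} satisfies $\|g-\pi\|_0\le\eps/4$. By \eqref{eq:tail}, $[g]<\infty$.

By \eqref{eq:a}, $\|m\|_0\le C\delta^{-d}$. Choose $\eta=c\,\eps\delta^d$ with $3\eta\|m\|_0\le\eps/4$. With $p=\lceil C\log(1/\eps)\rceil$, Proposition~\ref{prop:quad} provides $f$ with $[f-g]\le\eta$ and the stated number of terms. Theorem~\ref{thm:construct} gives a perturbation with $\|Z\bar\pi-\pi\|_0\le\eps/2$. Hence $|Z-1|\le\eps/2$ and $\|\bar\pi-\pi\|_0\le\eps$.

For general $k$, \eqref{eq:sandwich} and \eqref{eq:tail} give $\sum_n(\bar\pi(n)+\pi(n))(1+\delta|n|)^{2k}\le C$. By the Cauchy--Schwarz inequality, the weighted error is at most $C\sqrt\eps$. Replace $\eps$ by $c\,\eps^2$.
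\end{proof}

\section{Error bounds on the stationary performance}\label{sec:error}

The terms in Proposition~\ref{prop:quad} are explicit, but their coefficients depend on $\pi$. To compute suitable coefficients, we bound the error by the residual in the balance equations. This requires bias bounds that are polynomial in $1/\delta$, which are obtained from a Hopf-type barrier.

\begin{lemma}\label{lem:bias}
Let $R\in\cW_\kappa$ and $|F(n)|\le(1+|n|)^k$. Every $f:S\to\mathbb{C}$ with $\|f\|_{k+1}<\infty$ satisfies
\[
\Bigl|\sum_nf(n)F(n)-\cF\Bigr|\le C\delta^{-C}\Bigl(\|f\cL\|_{k+1}+\Bigl|\sum_nf(n)-1\Bigr|\Bigr).
\]
\end{lemma}
\begin{proof}
We first find a set $\mathcal{B}\subset S$ of diameter at most $C$ and a function $U$ with
\begin{equation}\label{eq:U}
0\le U\le C\delta^{-C}(1+|n|)^{k+1},\qquad\cL U\le-c\delta^2(1+\delta|n|)^k+C\delta^{-C}1_{\mathcal{B}}.
\end{equation}
The function $U_0=(k+1+\log V)^{k+1}$ is increasing and concave in $V\ge1$. So (H4) gives
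\[
\cL U_0\le-c\delta^2(1+\delta|n|)^k+C\delta^21_{\mathcal{C}},\qquad\mathcal{C}=\{n:\delta|n|\le C\}.
\]
If $\delta$ exceeds a small constant, take $U=U_0$ and $\mathcal{B}=\mathcal{C}$.

Otherwise, let $\psi(x)=(1+\sum_jx_j^2)^{1/2}+(d+1)\Phi_D(x)$. This function is uniformly convex on bounded sets, and $\nabla\psi\cdot\mu_B\le-1$ where $x$ vanishes on $B\ne\emptyset$. The entries of $\mu_B$ on $B$ are non-negative. Hence the minimizer $x^*$ of $\psi$ over the orthant is an interior point. Also $|x^*|\le C$.

Put $y(n)=\psi(\delta n)-\psi(x^*)$ and $r(n)=|n-x^*/\delta|$. Choose a constant $Y\ge1$ with $y\le Y$ on $\mathcal{C}$. Where $y\le Y$, the value $y$ is of order $(\delta r)^2$ and $|\nabla\psi(\delta n)|$ is of order $\delta r$. Suppose in addition that $r\ge r_0$, a large constant. The increments $y_u=y(n+u)-y(n)=\delta\nabla\psi\cdot u+O(\delta^2)$ then satisfy $|y_u|\le Cy/r_0$. Moreover,
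\[
\cL y\le-\delta/2\ \text{ on }\partial S,\qquad\cL y\le C\delta^2\ \text{ and }\ \sum_uq_uy_u^2\ge c\delta^2y\ \text{ on }S_\emptyset.
\]
Use $(1+t)^{-b}\ge1-bt+b^2t^2/6$, valid for $|t|\le1/(b+2)$. Choosing first the constant $b$ and then $r_0$ large, we get $\cL(y^{-b})\ge c\delta^2$ on $\{y\le Y,\ r\ge r_0\}$.

The function $\phi=(\max(y,\delta^2)^{-b}-Y^{-b})^+$ takes values in $[0,\delta^{-2b}]$. It satisfies $\cL\phi\ge c\delta^2$ on the same set, and $\cL\phi\ge0$ where $y>Y$. Thus \eqref{eq:U} holds with $U=U_0+C(\delta^{-2b}-\phi)$ and $\mathcal{B}=\{r<r_0\}$.

Let $X_t$ be the walk, and let $\tau$ be the hitting time of a fixed state of $\mathcal{B}$. By (H1), the expected time spent in $\mathcal{B}$ before $\tau$ is at most $C$. By \eqref{eq:tail}, $|\cF|\le C\delta^{-k}$. Dynkin's formula and \eqref{eq:U} show that
\[
H(n)=\mathbb{E}_n\int_0^\tau(F(X_t)-\cF)\,dt
\]
is bounded in modulus by $C\delta^{-C}(1+|n|)^{k+1}$. This function solves Poisson's equation $\cL H=\cF-F$. Therefore $\sum fF-\cF\sum f=-\sum(f\cL)H$, and the claim follows.
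\end{proof}

\begin{theorem}\label{thm:error}
Fix $d$, $\kappa$ and $k$. Let $R\in\cW_\kappa$, $|F(n)|\le(1+|n|)^k$ and $\eps\in(0,1/2]$.
\begin{itemize}
\item[(a)] There is a perturbation with at most $C\bigl(\log(1/(\eps\delta))\log(2/\delta)\bigr)^{d-1}$ terms for which
\[
|\bar\cF-\cF|\le C\delta^{-C}\cE_{k+1}(\bar R)\le\eps.
\]
\item[(b)] Suppose that the rates are rational and that $F$ is a polynomial with rational coefficients on each component. Then a deterministic algorithm computes $\cF$ within $\eps$, in time polynomial in the binary length of these data and in $\log(1/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\bar\cL$ be the generator of $\bar R$. Since $\bar\pi\cL=\bar\pi(\cL-\bar\cL)$, we have $\|\bar\pi\cL\|_{k+1}\le C\cE_{k+1}(\bar R)$. Lemma~\ref{lem:bias} gives the first inequality. For the second, apply Theorem~\ref{thm:uniform} with $k+2$ and accuracy $(\eps\delta)^C$, and use \eqref{eq:cost}.

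(b) Let $\eta\in(0,1/2]$. Take the terms $\rho_1,\dots,\rho_K$ of Proposition~\ref{prop:quad} with $L=1$ and $p=\lceil C\log(1/(\eta\delta))\rceil$. They are obtained from Gauss nodes by exponentiation and by solving quadratic equations. For $x\in\mathbb{C}^K$, put $f_x(n)=\sum_lx_l\rho_l^n$ and
\[
J(x)=\sum_n|(f_x\cL)(n)|^2(1+|n|)^{2k+d+3}+\Bigl|\sum_nf_x(n)-1\Bigr|^2+\eta^2\sum_l|x_l|^2.
\]
Proposition~\ref{prop:quad} provides an $x$ with $[f_x-\pi]\le\eta$ and $|x|\le Cp^{d-1}\delta^{-C}$. Hence $\min J\le C\eta\delta^{-C}$. By Lemma~\ref{lem:bias} and the Cauchy--Schwarz inequality, every $x$ satisfies
\[
\Bigl|\sum_nf_x(n)F(n)-\cF\Bigr|\le C\delta^{-C}\sqrt{J(x)}.
\]
So it suffices to take $\eta=(\eps\delta)^C$ and to minimize $J$ up to an error $\eta$.

This is a least squares problem with $K=O(\log^{2d-2}(1/(\eps\delta)))$ unknowns. Its coefficients, and the sums $\sum_n\rho_l^nF(n)$, are geometric series with polynomial weights. They are therefore explicit rational functions of the parameters and their conjugates. The matrix of the problem has its eigenvalues in $[\eta^2,CK\delta^{-C}]$. Hence the data are needed to only $O(\log(1/(\eps\delta)))$ bits. Finally, $\log(1/\delta)$ is at most linear in the input length.
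\end{proof}

\section{Lower bounds: a random walk of tandem type}\label{sec:lower}

Let $d=2$, and consider the interior rates
\[
q_{1,0}=q_{0,1}=q_{0,-1}=\tfrac18,\qquad q_{-1,0}=\tfrac18+\delta.
\]
If $n_1=0$, the jump $(-1,0)$ is replaced by $(0,-1)$. If $n_2=0$, all jumps $(0,-1)$ are suppressed. As $\delta\to0$, Proposition~\ref{prop:ht} applies with $b=(-1,0)$, $r_{\{1\}}=(1,-1)/8$, $r_{\{2\}}=(0,1)/8$ and $r_{\{1,2\}}=r_{\{1\}}+2r_{\{2\}}$. Indeed, a fluid path empties the first coordinate and then the second. So these walks lie in one class $\cW_\kappa$ for all small $\delta$.

The walk is obtained from an unrestricted one by two successive one-dimensional reflections. By Donsker's theorem, $4\delta X_{t/(4\delta^2)}$ converges to the reflected Brownian motion with identity covariance, drift $b$ and the above directions of reflection. By \eqref{eq:tail} the scaled stationary distributions are tight, and every limit point is stationary for this process. Its unique stationary distribution was found by Harrison~\cite{Har}, see also~\cite{DH}. In polar coordinates, the density is proportional to
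\begin{equation}\label{eq:harrison}
r^{-1/2}\cos(\varphi/2)\,e^{-r(1+\cos\varphi)}.
\end{equation}
Thus the distribution of $4\delta n$ under $\pi$ converges weakly to \eqref{eq:harrison}.

Let $K(\delta,\eps)$ be the least number of geometric terms, with arbitrary complex parameters of modulus below $1$, in a combination $f$ with $\|f-\pi\|_0\le\eps$. Let $K_+(\delta,\eps)$ be the corresponding number for terms from $Q_+$.

\begin{theorem}\label{thm:lower}
For this family of walks and all $\eps\in(0,1/2]$,
\[
\liminf_{\delta\to0}K(\delta,\eps)\ge\frac{\log^2(1/\eps)}{16\varpi^2}-\frac32,\qquad
\liminf_{\delta\to0}K_+(\delta,\eps)\ge c\,\eps^{-1/12},
\]
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
In each case, suppose that $K$ terms suffice along a sequence $\delta\to0$.

\emph{Complex terms.} Substitute $x_1+\ii x_2=(u+\ii v)^2$ in \eqref{eq:harrison}. The measure becomes a multiple of $ue^{-2u^2}du\,dv$ on $0<v<u$. So $v/u$ is uniform on $(0,1)$, and $2u^2$ is an independent gamma variable of shape $3/2$. The Laplace transform of $x_2=2uv$ is therefore
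\[
\int_0^1(1+st)^{-3/2}dt=\frac2s\bigl(1-(1+s)^{-1/2}\bigr).
\]
The function $\varrho(s)=\sum_nf(n)(1+4\delta s)^{-n_2}$ is rational of degree at most $K$. For small $\delta$, it is within $2\eps$ of this transform on $[0,\eps^{-1/2}]$.

Put $s=x^{-2}-1$ and write $1-s\varrho(s)/2=g_1(x)/g_2(x)$, where $g_1$ and $g_2$ are even polynomials of degree at most $2K+2$. For $x\in[\eps^{1/4},1]$ we have $|g_1/g_2-x|\le\eps^{1/2}\le\eps^{1/4}x$. Hence $T(x)=xg_2(x)-g_1(x)$ satisfies $|T(x)/T(-x)|\le\eps^{1/4}$ on this interval.

We finish as Newman~\cite{New} does. He proved that the integral of $x^{-1}\log|(x-z)/(x+z)|$ over any interval of $(0,\infty)$ is at least $-\varpi^2/2$, for every $z\in\mathbb{C}$. Summing over the at most $2K+3$ roots of $T$ gives
\[
-(2K+3)\frac{\varpi^2}2\le\int_{\eps^{1/4}}^1\log\Bigl|\frac{T(x)}{T(-x)}\Bigr|\frac{dx}x\le-\frac{\log^2(1/\eps)}{16}.
\]

\emph{Real terms.} We may assume that the coefficients are real. For real $\xi$ we have $\Lambda(\xi)\ge(\xi_1^2+\xi_2^2)/8-\delta\xi_1$. So $\Lambda(\xi)=0$ implies $|\xi_j|\le8\delta$. Thus $f(n)=\phi(\delta n)$, where $\phi$ is a sum of $K$ exponentials with exponents in $[-8,0]^2$.

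The Markov--Newman inequality~\cite{BES} states that a sum $\phi_0$ of $K$ exponentials in one variable, with real exponents $\lambda_l$, satisfies
\[
\max_{[0,1]}|\phi_0'|\le C\Bigl(K^2+\sum_l|\lambda_l|\Bigr)\max_{[0,1]}|\phi_0|.
\]
Let $B$ be the maximum of $|\phi|$ on $[0,1]^2$. Applying the inequality in each variable, we find $|\phi|\ge B/2$ on a subsquare of side $cK^{-2}$. For small $\delta$, this square contains at least $c\delta^{-2}K^{-4}$ points of $\delta S$. Since $\|f\|_0\le2$, it follows that $B\le C\delta^2K^4$.

For $t\le1$, the set $\{n:\delta n\in[0,t]^2\}$ therefore has $f$-mass at most $CK^4(t+\delta)^2$. By \eqref{eq:harrison}, its $\pi$-mass tends to a limit of at least $ct^{3/2}$. So $\eps\ge ct^{3/2}-CK^4t^2$. Taking for $t$ a small multiple of $K^{-8}$ gives $\eps\ge cK^{-12}$.
\end{proof}

\section{Discussion}

Under (S1) and (S2), the sign of the interior drift decides whether inhomogeneous perturbation with real terms reaches every accuracy. On the classes $\cW_\kappa$, a number of complex terms that is polylogarithmic in $1/\eps$ serves for all loads at once. Theorems~\ref{thm:uniform} and~\ref{thm:lower} together determine the worst-case order in the quarter plane.

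For $d\ge3$ it is not shown that the exponent $2d-2$ is optimal. The constants grow rapidly with $d$, and their numerical size has not been examined. The perturbed rates are bounded for each perturbation, but they are shown to be close to the original rates only in the weighted sense of $\cE_k$. Finally, the uniform bound does not cover heavy traffic with several scales or with state space collapse. These cases are left for further work.

\end{document}
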